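# Monomial Solutions and Fractional Multipliers for Semialgebraic Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible convex programs with semialgebraic data whose cost can be brought below the dual optimal value by relaxing the constraints. No constraint qualification is imposed, optimal solutions need not exist, and there may be a duality gap. We prove that a finite list of formulas solves all the relaxed problems and their duals, up to any prescribed fraction of the gain from the relaxation. Each formula is a constant vector plus one monomial term per dimension. The length of the list depends on the prescribed fraction, the number of variables, and the number and degrees of the defining polynomials, but not on their coefficients.

The underlying result is that boundedly many affine coordinate systems, with monomial scalings of the axes, make the relaxed problems uniformly well conditioned. From it we obtain a tangent program, which has ordinary Lagrange multipliers even when the original program has none. These multipliers give the exact, possibly fractional, order of cost improvement, and they single out one Fritz John multiplier as the best direction of relaxation. We also give a sharp bound on the denominator of that order.

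## 1. INTRODUCTION

The object of study is the convex program

$$\text{minimize } f(x)\quad\text{subject to } x\in X,\quad g(x)=\big(g_1(x),\dots,g_r(x)\big)'\le 0, \tag{P}$$

with $X\subset\Re^n$ nonempty and convex, and $f,g_1,\dots,g_r$ real-valued and convex on $X$. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors, strict ones included, are componentwise. We write $\mathbf 1$ for the vector of ones and $g^+$ for the componentwise positive part of $g$.

For $u\ge0$, let $(\mathrm P_u)$ be the problem with $g(x)\le u$ in place of $g(x)\le0$, and let $p(u)$ be its optimal value. Put $f^*=p(0)$. The dual function and the dual optimal value of (P) are

$$q(\mu)=\inf_{x\in X}\{f(x)+\mu'g(x)\},\qquad q^*=\sup_{\mu\ge0}q(\mu).$$

A vector $\mu\ge0$ with $q(\mu)-\mu'u=p(u)$ is a *geometric multiplier* of $(\mathrm P_u)$. A nonzero $\mu\ge0$ with $\inf_{x\in X}\mu'g(x)=0$ is an *abnormal Fritz John multiplier* of (P) [Joh48].

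Bertsekas, Ozdaglar, and Tseng [BOT04] asked what multipliers say about sensitivity when no constraint qualification holds. For feasible problems with closed data and finite $q^*$, they proved the following alternative.

- If the dual problem has an optimal solution, then the one of least norm gives the best value of the ratio $(q^*-f(x))/\|g^+(x)\|$ and the direction of $g^+(x)$ that achieves it. This value may be approachable only along a curve.
- Otherwise the ratio tends to $\infty$ along some sequence whose violations line up with an abnormal multiplier.

The second case leaves open how much is gained, which direction is best, and what the solutions and multipliers of $(\mathrm P_u)$ look like. Consider the problem

$$\text{minimize } -x_1-8x_2\quad\text{subject to } x\in\Re^2,\quad x_1^2\le0,\quad x_2^2\le0. \tag{1.1}$$

Every nonzero $\mu\ge0$ is an abnormal multiplier with such a sequence, so the alternative does not distinguish among them. Yet $p(u)=-\sqrt{u_1}-8\sqrt{u_2}$, and the best direction of relaxation is $(1,4)$. Moreover, for $u>0$, problem $(\mathrm P_u)$ and its dual are solved by

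$$x=\big(u_1^{1/2},\,u_2^{1/2}\big),\qquad \mu=\big(\tfrac12u_1^{-1/2},\,4u_2^{-1/2}\big).$$

We show that this picture is general. Suppose that $X$, $f$, and $g$ are semialgebraic, that (P) is feasible, and that $\inf_X f<q^*$. This covers linear, second-order cone, semidefinite, and convex polynomial programs. Call a map

$$u\mapsto x^0+\sum_{i=1}^n u^{b_i}a_i,\qquad x^0,a_i\in\Re^n,\quad b_i\in\mathbb Q^r,\quad u^b=u_1^{b_1}\cdots u_r^{b_r},$$

a *monomial formula* in $\Re^n$. Our results are as follows.

1. **Finitely many formulas suffice** (Prop. 3.2). For each $\delta>0$ there is a finite list of pairs of monomial formulas $(x(u),\mu(u))$ such that, for every $u>0$, one pair is primal and dual feasible for $(\mathrm P_u)$ with duality gap at most $\delta\,(q^*-p(u))$. The length of the list is bounded independently of the coefficients of the problem.

2. **Degeneracy is a matter of scaling** (Prop. 3.1). Consider a semialgebraic system of nonnegative convex functions with bounded sublevel sets. Boundedly many affine coordinate systems, with monomial scalings of the axes, make these sets uniformly round, for all right-hand sides that remain feasible when halved.

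3. **Multipliers of fractional order exist** (Props. 4.1 and 4.2). There are a rational $\alpha\in(0,1]$ and a convex set $M$ such that
$$p(td)=q^*-t^\alpha\Big(\min_{\mu\in M}\mu'd\Big)^{\alpha}+o(t^\alpha)\qquad\text{for all } d>0.$$
The minimizing vectors are, up to a factor, the ordinary multipliers of a tangent program obtained by scaling the axes. The least-norm vector of $M$ gives the best direction of relaxation. It is an abnormal multiplier when $\alpha<1$.

4. **The order is bounded sharply** (Prop. 5.1). If the data are described by polynomials of degree at most $D\ge2$, then the denominator of $\alpha$ is at most $D^{n+1}$. It is at most $D^n$ if $f$ is a polynomial.

The model for the first result is the basis decomposition theorem of parametric linear programming [WaW69]. The piecewise linear descriptions of the central path in [VaY96] and [ADL22] are related, and they too have a number of pieces bounded in terms of the dimensions.

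For nonlinear problems without multipliers, square-root expansions are known under second-order conditions [BoS00, Ch. 4]. Error bounds and Łojasiewicz inequalities give one-sided estimates of exponents [Stu00], [BLY14], [BaM24]. Puiseux expansions describe a single curve of a single problem, as in the work on central paths in [MST26]. Tropical methods describe the orders of magnitude of prescribed coordinates [Ale13], [AGS20], whereas here the coordinates have to be found.

The closest precedents for finding them are two. Schulz [Sch91] showed that a smooth convex function of finite type has a weighted homogeneous principal part after a linear change of variables. Pataki and Touzov [PaT21] used such a change to exhibit power inequalities among the variables of a semidefinite program. We know of no earlier result that treats arbitrary semialgebraic convex data, all relaxations at once, and with bounds free of the coefficients. Our key proof combines two known ideas: bases adapted to a valuation over a maximal field [Bau82], and the splitting of torus-invariant objects that underlies [Kly90].

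Section 2 proves a normal form for families of norms. Section 3 derives the first two results from it. Section 4 constructs the fractional multipliers and the tangent program. Section 5 bounds the order and shows that the results can fail for data that are not semialgebraic.

## 2. MONOMIAL FRAMES FOR FAMILIES OF NORMS

A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities. A function is semialgebraic if its graph is. A collection of such objects has *format at most* $\kappa$ if $\kappa$ bounds the number of objects, the number of variables, and the number and degrees of the polynomials.

We use the following standard facts freely [BCR98].

- An object defined from semialgebraic ones by a fixed first-order formula is semialgebraic, with format bounded in terms of theirs.
- A semialgebraic condition on $t$ that holds along a sequence $t_k\downarrow0$ holds for all small $t>0$.
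- A semialgebraic function of $t$ either vanishes for all small $t>0$, or is asymptotic to $ct^\beta$ with $c\neq0$ and $\beta$ rational.

For positive vectors $\theta,\tilde\theta\in\Re^s$, let

$$\rho(\theta,\tilde\theta)=\max_j\max\{\theta_j/\tilde\theta_j,\ \tilde\theta_j/\theta_j\}.$$

We consider families of norms $\phi_\theta$ on $\Re^m$, indexed by $\theta>0$, that satisfy

$$\phi_{\tilde\theta}(v)\le\rho(\theta,\tilde\theta)\,\phi_\theta(v)\qquad\text{for all }\theta,\tilde\theta>0,\ v\in\Re^m. \tag{2.1}$$

A *frame* consists of exponents $b_1,\dots,b_m\in\mathbb Q^s$ and a basis $e_1,\dots,e_m$, in which $e_1$ is a positive multiple of the first coordinate vector. The frame *serves $\theta$ with constant $N$* if

$$N^{-1}\|\xi\|_1\le\phi_\theta\Big(\sum_{i=1}^m\xi_i\,\theta^{-b_i}e_i\Big)\le N\|\xi\|_1\qquad\text{for all }\xi\in\Re^m. \tag{2.2}$$

Each single norm is served by some frame. The point of the next proposition is that the basis does not have to keep turning as $\theta$ varies.

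**Proposition 2.1: (Monomial Frames)** For every $\kappa$ there is an integer $N$ with the following property. Let $\phi_\theta$ be a family of norms that satisfies (2.1), and suppose that $(\theta,v)\mapsto\phi_\theta(v)$ is semialgebraic of format at most $\kappa$. Then there are $N$ frames such that every $\theta>0$ is served by one of them with constant $N$.

**Proof:** We use the compactness theorem of first-order logic and quantifier elimination for real closed fields [Mar02]. The latter implies that a formula keeps its truth value when a real closed field is enlarged.

We also use the fact that every real closed field embeds in a Hahn field $H=\Re((\Gamma))$, where $\Gamma$ is a divisible ordered abelian group, and that $H$ is real closed [Kap42], [MoR93]. The elements of $H$ are the formal series $\sum_{\gamma\in\Gamma}h_\gamma\varepsilon^\gamma$ with real coefficients and well-ordered support. The sign of a series is that of its first nonzero coefficient.

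*Step 1: A parameter that no frame serves.* The functions of format at most $\kappa$ fall into finitely many families $\phi^c$. Each family is given by one formula, in which the coefficient vector $c$ is a parameter. It suffices to treat one family.

Let $\Pi_N(c)$ be the following first-order statement: $\phi^c$ satisfies the hypotheses, and for any $N$ frames whose exponents have numerators and denominators bounded by $N$, some $\theta>0$ is served with constant $N$ by none of them. Note that $\Pi_{N+1}(c)$ implies $\Pi_N(c)$.

Suppose that the proposition fails for this family. Then each $\Pi_N$ is satisfied by some real $c$. By compactness, a single $c$ in some real closed field satisfies all of them, and we may take this field to be a Hahn field $H$. Thus no finite set of frames over $H$ serves all positive $\theta\in H^s$ with an integer constant.

A second use of compactness gives a real closed field $\tilde H\supset H$ and a positive $\theta\in\tilde H^s$ that is served by no frame over $H$, with any integer constant. We fix this $\theta$, write $\phi=\phi^c$, and construct a frame that serves it.

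*Step 2: Independent components of $\theta$.* For $a,b\in\tilde H$, write $a\preceq b$ if $|a|\le j|b|$ for some integer $j$. Write $a\asymp b$ if $a\preceq b$ and $b\preceq a$. Each $a\preceq1$ differs by an infinitesimal from a unique real number $\mathrm{st}(a)$. Under multiplication, the $\asymp$-classes of positive elements form a vector space over $\mathbb Q$, and the classes of positive elements of $H$ form a subspace.

Among the components of $\theta$, choose a maximal family $t=(t_1,\dots,t_k)$ whose classes are linearly independent modulo this subspace. The case $k=0$ is allowed. Then $\theta_j\asymp h_jt^{\beta_j}$ for some positive $h_j\in H$ and $\beta_j\in\mathbb Q^k$.

For positive $\tau\in\tilde H^k$, let $\Phi_\tau$ be the norm $\phi$ at the parameter $(h_1\tau^{\beta_1},\dots,h_s\tau^{\beta_s})$. Let $\lambda\in\Re^k$ be positive, and let $\lambda t$ denote the componentwise product. By (2.1), the norms $\phi_\theta$, $\Phi_t$, and $\Phi_{\lambda t}$ agree up to integer factors.

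By independence, the terms of a nonzero polynomial in $t$ with coefficients in $H$ lie in distinct classes. Hence one term dominates the others by an infinite factor. This has two consequences.

(A) Every such polynomial has the same sign at $t$ and at $\lambda t$. By quantifier elimination, $t$ and $\lambda t$ satisfy the same formulas with parameters in $H$.

(B) For nonzero $v\in H^m$, we have $\Phi_t(v)\asymp ht^b$ for some positive $h\in H$ and $b\in\mathbb Q^k$. Indeed, $\Phi_t(v)$ is definable over $H(t)$, so it satisfies a nontrivial equation $\sum_iP_i(t)\Phi_t(v)^i=0$ with polynomials $P_i$ over $H$. Two nonzero terms of this sum must lie in the same class, and each nonzero $P_i(t)$ lies in the class of its dominant term.

*Step 3: A basis over $H$.* We construct a basis $e_1,\dots,e_m$ of $H^m$, starting with the first coordinate vector, such that

$$\Phi_t\Big(\sum_iy_ie_i\Big)\asymp\max_i|y_i|\,\Phi_t(e_i)\qquad\text{for each }y\in H^m. \tag{2.3}$$

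Suppose that $e_1,\dots,e_l$ have this property. Let $W$ be their span over $H$, and take $e\in H^m\setminus W$. The sets

$$B_w=\{\tilde w\in W\mid\Phi_t(e-\tilde w)\preceq\Phi_t(e-w)\},\qquad w\in W,$$

are nonempty and totally ordered by inclusion. By the triangle inequality,

$$B_w=w+\{v\in W\mid\Phi_t(v)\preceq\Phi_t(e-w)\}.$$

By (2.3), membership in $B_w$ therefore amounts to prescribing, for each of the $l$ coordinates, the coefficients of a series on an initial segment of $\Gamma$. These prescriptions are compatible, because the sets are nested. Their union has well-ordered support, because any decreasing sequence in that support lies in a single one of the initial segments. Hence some $w^*$ belongs to every $B_w$.

Put $e_{l+1}=e-w^*$. For all $w\in W$ we have $\Phi_t(e_{l+1})\preceq\Phi_t(e_{l+1}+w)$. The triangle inequality then also gives $\Phi_t(w)\preceq\Phi_t(e_{l+1}+w)$. By homogeneity, (2.3) extends to $e_1,\dots,e_{l+1}$, which completes the induction.

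Using (B), multiply the $e_i$ by positive elements of $H$ so that $\Phi_t(e_i)\asymp t^{b_i}$ with $b_i\in\mathbb Q^k$.

*Step 4: The basis serves $\theta$.* Define a seminorm on $\Re^m$ by

$$\psi(\xi)=\mathrm{st}\,\Phi_t\Big(\sum_i\xi_it^{-b_i}e_i\Big),$$

and let $K$ be its kernel. If $\xi\in K$, then $\Phi_t(\sum_i\xi_it^{-b_i}e_i)<1/j$ for every positive integer $j$. By (A), these inequalities remain true with $\lambda t$ in place of $t$. Since $\Phi_{\lambda t}$ and $\Phi_t$ agree up to an integer factor, the vector with components $\lambda^{-b_i}\xi_i$ also belongs to $K$.

Thus $K$ is invariant under all the matrices $\mathrm{diag}(\lambda^{-b_i})$. It is therefore spanned by common eigenvectors of these matrices, that is, by vectors supported on indices that share one exponent $b$. For a nonzero vector $\xi$ of this kind, (2.3) gives

$$\Phi_t\Big(\sum_i\xi_it^{-b}e_i\Big)=t^{-b}\,\Phi_t\Big(\sum_i\xi_ie_i\Big)\asymp1,$$

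so $\xi\notin K$. Hence $K=\{0\}$, and $\psi$ is a norm.

For $\xi\in\tilde H^m$ with $\|\xi\|_1=1$, the number $\Phi_t(\sum_i\xi_it^{-b_i}e_i)$ differs from $\psi(\mathrm{st}\,\xi)$ by an infinitesimal. It therefore lies between two positive real numbers that do not depend on $\xi$. Each $t^{b_i}$ is a monomial in $\theta$, and $\phi_\theta$ agrees with $\Phi_t$ up to an integer factor. So (2.2) holds with an integer constant, contrary to Step 1. **Q.E.D.**

The proof gives no estimate of $N$ in terms of $\kappa$, and none of the uniform constants below is explicit.

## 3. FINITELY MANY FORMULAS FOR ALL RELAXATIONS

We first treat a system of inequalities. Let $F=(F_1,\dots,F_s)$, where each $F_j:X\to[0,\infty)$ is convex, and let

$$S(\theta)=\{x\in X\mid F(x)\le\theta\},\qquad\theta>0.$$

A *chart* is a family of affine maps

$$T_\theta z=x^0+\sum_{i=1}^n\theta^{b_i}z_ia_i,\qquad z\in\Re^n,$$

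where the point $x^0$, the basis $a_1,\dots,a_n$, and the exponents $b_i\in\mathbb Q^s$ do not depend on $\theta$.

**Proposition 3.1: (Uniform Rescaling)** For every $\kappa$ there are constants $N$ and $C$ with the following property. Let $X$ and $F$ be as above and semialgebraic of format at most $\kappa$. Suppose that $X$ has nonempty interior and that every $S(\theta)$ is bounded. Then there are $N$ charts such that, whenever $S(\theta/2)\ne\emptyset$, one of them satisfies:

(a) $T_\theta^{-1}S(\theta)$ contains a ball of radius $1/C$.

(b) For every $L\ge1$, $T_\theta^{-1}S(L\theta)$ lies in the ball of radius $CL$ centered at the origin.

**Proof:** For $x\in X$ and an affine function $\ell$ on $\Re^n$, put

$$\nu_\theta(x)=\max\Big\{1,\ \max_j\frac{F_j(x)}{\theta_j}\Big\},\qquad\phi_\theta(\ell)=\sup_{x\in X}\frac{|\ell(x)|}{\nu_\theta(x)}.$$

Suppose that $\bar x\in S(\theta/2)$. Let $x\in X$ and $\nu=\nu_\theta(x)$. By convexity, the point $y=\bar x+(x-\bar x)/(2\nu)$ belongs to $S(\theta)$. Since $\ell(x)=2\nu\,\ell(y)-(2\nu-1)\ell(\bar x)$, we obtain

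$$\phi_\theta(\ell)\le4\sup_{S(\theta)}|\ell|. \tag{3.1}$$

The definition of $\phi_\theta$ gives (2.1). By (3.1), $\phi_\theta$ is finite for large $\theta$, and hence for all $\theta$. It is a norm because $X$ has nonempty interior.

Apply Prop. 2.1 to the space of affine functions, with the constant function $1$ as first coordinate vector. Let $N$ be the resulting integer. Each frame consists of a constant function and affine coordinates $\ell_1,\dots,\ell_n$ on $\Re^n$, with exponents $b_1,\dots,b_n$. The equations $z_i=\theta^{-b_i}\ell_i(x)$ define a chart.

Let the frame serve $\theta$. The upper bound in (2.2) gives $|z_i|\le N\nu_\theta(x)$ for all $x\in X$, which proves (b). The lower bound and (3.1) give

$$\sup_{z\in T_\theta^{-1}S(\theta)}|\xi_0+\xi'z|\ge\frac{\|\xi\|_1}{4N}\qquad\text{for all }\xi_0\in\Re,\ \xi\in\Re^n.$$

So the bounded convex set $T_\theta^{-1}S(\theta)$ has width at least $1/(2N)$ in every direction. By John's ellipsoid theorem [Joh48], it contains an open ball of radius $1/(4nN)$. This proves (a). **Q.E.D.**

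For example, let $X$ be a compact spectrahedron with nonempty interior, and let $F$ be a linear cost minus its minimum over $X$. Then all sublevel sets of the cost are made uniformly round by a number of charts that depends only on the dimension and the matrix size.

If $X$ has empty interior, the proposition applies within its affine hull. Accordingly, the next lemma needs no interiority assumption.

**Lemma 3.1:** Let $X$ and $F$ be as in Prop. 3.1, except that $X$ may have empty interior, and let $0<\eta<1$. There is a list of monomial formulas in $\theta$, whose length depends only on $\kappa$ and $\eta$, with the following property. If $S(\theta/2)\neq\emptyset$ and $\tilde x\in S(\theta)$, then the value at $\theta$ of some formula lies in $(1-\eta)\tilde x+\eta S(\theta)$.

**Proof:** In a suitable chart, the set $(1-\eta)\tilde x+\eta S(\theta)$ contains a ball of radius $\eta/C$ and lies in the ball of radius $C$ about the origin. Choose a finite set $Z$ that meets every such small ball. Take the formulas $\theta\mapsto T_\theta z$, for all charts and all $z\in Z$. **Q.E.D.**

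We now return to (P).

**Assumption 3.1: (Semialgebraic Data)** The set $X$ and the functions $f,g_1,\dots,g_r$ are semialgebraic, (P) is feasible, and $\inf_Xf<q^*$.

The last condition excludes only two cases: $q^*=-\infty$, and the case in which $\mu=0$ is dual optimal, so that $p(u)=q^*$ for all $u>0$. The functions need not be closed.

Under Assumption 3.1, $q^*$ is finite and so is $p(u)$ for $u\ge0$. For $u>0$, problem $(\mathrm P_u)$ satisfies the Slater condition, so it has a geometric multiplier. Also $p(t\mathbf 1)\uparrow q^*$ as $t\downarrow0$ [BOT04, Lemma 3.1]. Hence the *gain*

$$\omega(u)=q^*-p(u),\qquad u>0,$$

is nonnegative, concave, and nondecreasing, and it tends to $0$ with $u$. The first three properties imply

$$\omega(\tilde u)\le\rho(u,\tilde u)\,\omega(u). \tag{3.2}$$

Since $\inf_Xf<q^*$, the gain is positive for large $u$. By (3.2), it is positive for all $u>0$.

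**Lemma 3.2:** Under Assumption 3.1, there are $R>0$ and an integer $\gamma\geq0$ such that, for all $\tau\ge1$ and $u\in[1/\tau,\tau]^r$, some $x\in X$ satisfies

$$g(x)\le u,\qquad f(x)\le p(u)+1/\tau,\qquad\|x\|\le R\tau^\gamma.$$

**Proof:** Fix $\tau$. The function $p$ is continuous on the open orthant. So for each $u>0$ there is an $x\in X$ with $g(x)<u$ and $f(x)<p(u)+1/\tau$, and this $x$ works for all nearby $u$. By compactness, some finite radius works for the whole cube. The infimum of such radii is a nondecreasing semialgebraic function of $\tau$, so it grows at most polynomially. **Q.E.D.**

The following is our main result.

**Proposition 3.2: (Finite Primal-Dual Solution)** For every $\kappa$ and $\delta>0$ there is an integer $N$ with the following property. Let (P) satisfy Assumption 3.1 and have format at most $\kappa$. Then there are $N$ pairs, each consisting of a monomial formula $x(u)$ in $\Re^n$ and a monomial formula $\mu(u)$ in $\Re^r$, such that for every $u>0$ one of the pairs satisfies

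$$x(u)\in X,\qquad g\big(x(u)\big)\le u,\qquad\mu(u)\ge0,$$

$$f\big(x(u)\big)-\Big(q\big(\mu(u)\big)-\mu(u)'u\Big)\le\delta\,\big(q^*-p(u)\big).$$

**Proof:** Let $\eta\in(0,1)$, to be chosen at the end.

*Primal formulas.* Apply Lemma 3.1 to

$$F(x)=\big(g^+(x),\ (f(x)-q^*)^+,\ \|x\|\big). \tag{3.3}$$

Choose $c\ge2$ with $1/c\le\eta\,\omega(\mathbf 1)$. Given $u>0$, put

$$\tau=c\,\rho(u,\mathbf 1),\qquad\theta=(u,\ 2/\tau,\ 2R\tau^\gamma).$$

By (3.2), $1/\tau\le\eta\,\omega(u)$. Lemma 3.2, applied at $u/2$, shows that $S(\theta/2)\ne\emptyset$. Applied at $u$, it gives $\tilde x\in S(\theta)$ with $f(\tilde x)\le p(u)+\eta\,\omega(u)$. On $S(\theta)$ we have

$$f\le q^*+2/\tau\le p(u)+3\omega(u).$$

By convexity, one of the formulas of Lemma 3.1 therefore gives a point $x\in S(\theta)$ with

$$f(x)\le p(u)+4\eta\,\omega(u). \tag{3.4}$$

Now $\rho(u,\mathbf 1)$ equals one of the $2r$ monomials $u_j^{\pm1}$. So each formula in $\theta$ yields $2r$ monomial formulas in $u$. The numbers $c$, $R$, and $\gamma$ enter these formulas but do not affect how many there are.

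*Dual formulas.* By (3.2), Prop. 2.1 applies with $m=1$ to the norms $\omega(u)|v|$. It gives $N_0$ functions of the form $\epsilon(u)=hu^b$, with $N_0$ depending only on $\kappa$, such that at each $u$ one of them satisfies

$$2\omega(u)\le\epsilon(u)\le2N_0^2\,\omega(u).$$

Apply Lemma 3.1 on the convex set $\{\mu\ge0\mid q(\mu)>-\infty\}$, with

$$F(\mu)=\big(\mu_1,\dots,\mu_r,\ q^*-q(\mu)\big),\qquad\theta=\epsilon(u)\,\big(1/u_1,\dots,1/u_r,\ 1\big).$$

The convex function $G(\mu)=\mu'u+q^*-q(\mu)$ is a sum of $r+1$ nonnegative terms. It equals $\omega(u)$ at a geometric multiplier $\tilde\mu$ of $(\mathrm P_u)$, so $\tilde\mu\in S(\theta/2)$. On $S(\theta)$ we have $G\le(r+1)\epsilon(u)$. Hence one of the formulas gives a vector $\mu\ge0$ with

$$q(\mu)-\mu'u=q^*-G(\mu)\ge p(u)-2(r+1)N_0^2\,\eta\,\omega(u). \tag{3.5}$$

Each formula in $\theta$ yields $N_0$ monomial formulas in $u$.

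Finally, choose $\eta$ with $\big(4+2(r+1)N_0^2\big)\eta\le\delta$, pair every primal formula with every dual formula, and combine (3.4) and (3.5). **Q.E.D.**

The error is measured against the gain itself, so the formulas keep their relative accuracy however $u$ approaches $0$. Since $N$ does not depend on the coefficients, the result also has content for regular problems. The number of formulas stays bounded as such a problem approaches a degenerate one.

## 4. FRACTIONAL MULTIPLIERS AND THE TANGENT PROGRAM

We next let $u$ tend to $0$ along rays. The first proposition identifies the object that replaces the set of dual optimal solutions, and its proof is elementary. The second uses Prop. 3.1 to realize that object through the ordinary multipliers of a convex program.

**Proposition 4.1: (Multipliers of Order $\alpha$)** Under Assumption 3.1, there are a unique $\alpha>0$ and a unique nonempty closed convex set $M\subset\Re^r_+\setminus\{0\}$, with $M+\Re^r_+=M$, such that for every $d>0$,

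$$p(td)=q^*-t^\alpha\sigma(d)^\alpha+o(t^\alpha)\quad\text{as }t\downarrow0,\qquad\text{where }\ \sigma(d)=\min_{\mu\in M}\mu'd. \tag{4.1}$$

The number $\alpha$ is rational and at most $1$. Let $\mu^*$ be the vector of least norm in $M$. Then:

(a) Every sequence $\{x^k\}\subset X$ of infeasible points with $g^+(x^k)\to0$ satisfies
$$\limsup_{k\to\infty}\frac{q^*-f(x^k)}{\|g^+(x^k)\|^\alpha}\le\|\mu^*\|^\alpha. \tag{4.2}$$
For some such sequence the ratio converges to $\|\mu^*\|^\alpha$. Whenever it does, $g^+(x^k)/\|g^+(x^k)\|\to\mu^*/\|\mu^*\|$.

(b) A dual optimal solution exists if and only if $\alpha=1$, and then $\mu^*$ is the dual optimal solution of least norm. If $\alpha<1$, then $\mu^*$ is an abnormal Fritz John multiplier.

**Proof:** The function $\omega(t\mathbf 1)$ is semialgebraic, tends to $0$, and is at least $t\,\omega(\mathbf 1)$ for $t\le1$. So it is asymptotic to a positive multiple of $t^\alpha$, for a rational $\alpha\in(0,1]$. By (3.2), for each $d>0$ the semialgebraic function $t^{-\alpha}\omega(td)$ has a finite positive limit, which we write as $\sigma(d)^\alpha$.

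The function $\sigma$ is positive, nondecreasing, quasiconcave, and homogeneous of degree one. Hence it is concave. Let

$$M=\{\mu\ge0\mid\mu'd\ge\sigma(d)\text{ for all }d>0\}.$$

The supergradients of $\sigma$ at $d$ are exactly the vectors $\mu\in M$ with $\mu'd=\sigma(d)$. This proves (4.1). Uniqueness of $\alpha$ is clear, and uniqueness of $M$ follows by separation.

(a) Put $d^*=\mu^*/\|\mu^*\|$ and $t_k=\|g^+(x^k)\|$. Consider a subsequence along which $g^+(x^k)/t_k\to d$. For $\eta>0$ and large $k$, we have $q^*-f(x^k)\le\omega\big(t_k(d+\eta\mathbf 1)\big)$. Using $\sigma(d+\eta\mathbf 1)\le\mu^{*\prime}(d+\eta\mathbf 1)$ and letting $\eta\downarrow0$, we find that the upper limit of the ratio along the subsequence is at most $(\mu^{*\prime}d)^\alpha$. This proves (4.2), and it shows that equality forces $d=d^*$.

The least-norm property gives $\mu'd^*\ge\|\mu^*\|$ for all $\mu\in M$. Therefore

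$$\sigma(d^*+\eta\mathbf 1)\ge\|\mu^*\|\qquad\text{for all }\eta>0. \tag{4.3}$$

Take nearly optimal points of $(\mathrm P_u)$ with $u=t(d^*+\eta\mathbf 1)$, letting $\eta\downarrow0$ and letting $t\downarrow0$ sufficiently fast. These points have cost below $q^*\le f^*$, so they are infeasible. By (4.1) and (4.3), they attain the bound in the limit.

(b) If $\mu$ is dual optimal, then $\omega(u)\le\mu'u$. So $\alpha=1$ and $\mu\in M$.

Conversely, let $\alpha=1$, and let $\mu_t$ be a geometric multiplier of $(\mathrm P_{td})$. From $q(\mu_t)=p(td)+t\mu_t'd\le q^*$ we get $\mu_t'd\le\omega(td)/t$ and $q(\mu_t)\to q^*$. Since $q$ is upper semicontinuous, a limit point of $\mu_t$ is dual optimal and satisfies $\mu'd\le\sigma(d)$. By uniqueness, $M$ is the sum of the dual optimal set and $\Re^r_+$. These two sets have the same vector of least norm.

Now let $\alpha<1$, and suppose that $\mu^{*\prime}g(\bar x)<0$ for some $\bar x\in X$. Choose $c>0$ with $\|d^*+c\,g(\bar x)\|<1$. Let $\{x^k\}$ attain the bound in (a), and put $y^k=(1-ct_k)x^k+ct_k\bar x$. By convexity,

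$$\limsup_{k\to\infty}\|g^+(y^k)\|/t_k<1,\qquad f(y^k)\le f(x^k)+O(t_k).$$

Since $t_k=o(t_k^\alpha)$, the points $y^k$ are eventually infeasible and violate (4.2). Thus $\mu^{*\prime}g\ge0$ on $X$, and feasibility of (P) gives $\inf_X\mu^{*\prime}g=0$. **Q.E.D.**

For $\alpha=1$ this is the conclusion of [BOT04, Prop. 3.2]. For $\alpha<1$ it selects one abnormal multiplier and fixes its length. In problem (1.1),

$$\alpha=\tfrac12,\qquad M=\{\mu>0\mid1/\mu_1+64/\mu_2\le1\},\qquad\mu^*=(17,68).$$

From now on we assume that $X$ has nonempty interior, which can be arranged by passing to its affine hull.

**Proposition 4.2: (Tangent Program)** Under Assumption 3.1, there are a point $x^0$, a basis $a_1,\dots,a_n$, rational numbers $w_1,\dots,w_n$, a nonempty open convex set $\hat X\subset\Re^n$, and convex functions $\hat f,\hat g_1,\dots,\hat g_r:\hat X\to\Re$ with the following properties. Write

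$$T_tz=x^0+\sum_{i=1}^nt^{w_i}z_ia_i,\qquad\lambda^W=\mathrm{diag}(\lambda^{w_1},\dots,\lambda^{w_n}).$$

(a) For each $z\in\hat X$, we have $T_tz\in X$ for small $t>0$, and
$$t^{-\alpha}\big(f(T_tz)-q^*\big)\to\hat f(z),\qquad t^{-1}g^+(T_tz)\to\hat g(z).$$

(b) For $\lambda>0$, we have $\lambda^W\hat X=\hat X$, $\hat f(\lambda^Wz)=\lambda^\alpha\hat f(z)$, and $\hat g(\lambda^Wz)=\lambda\hat g(z)$.

(c) For each $d>0$, the program
$$\text{minimize }\hat f(z)\quad\text{subject to }z\in\hat X,\quad\hat g(z)\le d \tag{4.4}$$
satisfies the Slater condition and has optimal value $-\sigma(d)^\alpha$. Its geometric multipliers are the vectors $\alpha\,\sigma(d)^{\alpha-1}\mu$, where $\mu$ minimizes $\mu'd$ over $M$. If $\mu_t$ is a geometric multiplier of $(\mathrm P_{td})$, then $t^{1-\alpha}\mu_t$ is bounded as $t\downarrow0$, and its limit points are geometric multipliers of (4.4).

(d) There are $\bar z,\tilde z\in\Re^n$ and a rational $\beta>0$ such that the bound (4.2) is attained, as $t\downarrow0$, along the curve $x(t)=T_t(\bar z+t^\beta\tilde z)$.

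**Proof:** Use the system (3.3), with

$$\theta(t)=(t\mathbf 1,\ t^\alpha,\ t^{-2\gamma-1}).$$

For fixed $d>0$ and small $t$, Lemma 3.2 with $\tau=t^{-2}$ gives a point $x_{t,d}$ such that

$$g(x_{t,d})\le td,\qquad f(x_{t,d})\le p(td)+t^2,\qquad x_{t,d}\in S\big(L\theta(t)\big), \tag{4.5}$$

where $L=\max_jd_j$. In particular, $S(\theta(t)/2)\ne\emptyset$ for small $t$. One of the charts of Prop. 3.1 satisfies its conclusions along a sequence $t_k\downarrow0$, and hence for all small $t$. Along $\theta(t)$, this chart has the form $T_t$. Put

$$f_t(z)=t^{-\alpha}\big(f(T_tz)-q^*\big),\qquad g_t(z)=t^{-1}g^+(T_tz).$$

(a) Let $Y$ be the set of $z$ for which there is an $L$ with $T_tz\in S(L\theta(t))$ for all small $t$. This set is convex. Let $\hat X$ be its interior, which we show below to be nonempty. For $z\in Y$, the vector $g_t(z)$ is bounded, and

$$-t^{-\alpha}\omega(tL\mathbf 1)\le f_t(z)\le L.$$

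So both functions of $t$ are bounded and semialgebraic, and they converge. The limits are convex in $z$.

(b) This follows from the identity $T_t\lambda^Wz=T_{\lambda t}z$.

(c) If $\hat g(z)\le d$, then for every $\tilde d>d$ the point $T_tz$ is feasible for $(\mathrm P_{t\tilde d})$ when $t$ is small. So $\hat f(z)\ge-\sigma(\tilde d)^\alpha$. By continuity of $\sigma$, we get $\hat f(z)\ge-\sigma(d)^\alpha$.

For the reverse inequality, fix $0<\tilde d<d$ and $\eta\in(0,1)$, and let $L=\max\{1,\max_j\tilde d_j\}$. By Prop. 3.1, the set

$$(1-\eta)\,T_t^{-1}x_{t,\tilde d}+\eta\,T_t^{-1}S\big(\theta(t)\big)$$

contains a ball of radius $\eta/C$. It is contained in $T_t^{-1}S(L\theta(t))$, and hence in the ball of radius $CL$ about the origin. Along some sequence $t_k\downarrow0$, these sets therefore contain a common open ball $B$.

For each $z\in B$, the inclusion $T_tz\in S(L\theta(t))$ holds along this sequence, and hence for all small $t$. So $B\subset\hat X$. By convexity and (4.5), on $B$ we have

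$$\hat g\le(1-\eta)\tilde d+\eta\mathbf 1,\qquad\hat f\le-(1-\eta)\,\sigma(\tilde d)^\alpha+\eta. \tag{4.6}$$

For small $\eta$ the first inequality gives $\hat g<d$, which is the Slater condition. Letting $\eta\downarrow0$ and then $\tilde d\uparrow d$ gives the optimal value.

Geometric multipliers are the negatives of the subgradients of the optimal value function. So those of (4.4) are the supergradients of $\sigma^\alpha$ at $d$, as claimed. The vector $t^{1-\alpha}\mu_t$ is a supergradient at $d$ of the concave function $t^{-\alpha}\omega(t\,\cdot)$, which converges pointwise to $\sigma^\alpha$ on the open orthant. The last assertion is the standard convergence of supergradients in this situation [Roc70, Th. 24.5].

(d) Use the preceding construction with $d=d^*+\mathbf 1/k$, for which $L\le2$. By (4.3) and (4.6), there is a bounded sequence $\{z^k\}\subset\hat X$ with

$$\hat g(z^k)\le d^*+\mathbf 1/k,\qquad\hat f(z^k)\le-\|\mu^*\|^\alpha+1/k.$$

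We may assume that $z^k\to\bar z$. Fix $z^0\in\hat X$. For $0<\eta\le1$, the point $z(\eta)=\bar z+\eta(z^0-\bar z)$ lies in $\hat X$ and is the limit of $(1-\eta)z^k+\eta z^0$. Convexity and continuity on $\hat X$ give

$$\hat g\big(z(\eta)\big)\le d^*+O(\eta),\qquad\hat f\big(z(\eta)\big)\le-\|\mu^*\|^\alpha+O(\eta).$$

Let $\bar t(\eta)$ be the largest number in $(0,1]$ such that, for all $t<\bar t(\eta)$, we have $T_tz(\eta)\in X$ and the values of $f_t$ and $g_t$ at $z(\eta)$ are within $\eta$ of their limits. The function $\bar t$ is positive and semialgebraic. So there is a positive integer $j$ with $\bar t(\eta)>\eta^j$ for small $\eta$.

Along $x(t)=T_tz(t^{1/j})$ we then have

$$\|g^+(x(t))\|\le\big(1+o(1)\big)t,\qquad q^*-f\big(x(t)\big)\ge\big(\|\mu^*\|^\alpha+o(1)\big)t^\alpha.$$

Together with (4.2), this proves (d). **Q.E.D.**

The exponents $w_i$ may be negative, which is how the proposition accommodates solutions that escape to infinity. Part (d) says what curves are needed in place of straight lines: in suitable affine coordinates, two power terms per coordinate are enough.

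## 5. THE ORDER OF COST IMPROVEMENT

The coordinates of the tangent program are affine, so passing to them does not raise the degree of any polynomial. This leads to an explicit bound on the exponents. The bound does not depend on the number of constraints, and the defining polynomials need not be convex.

**Proposition 5.1: (Denominator Bound)** Let Assumption 3.1 hold. Suppose that $X$ and the epigraphs of $f,g_1,\dots,g_r$ are Boolean combinations of polynomial inequalities of degree at most $D$, where $D\ge2$. Then the exponents $w_1,\dots,w_n$ constructed in Prop. 4.2 have a common denominator at most $D^n$. The denominator of $\alpha$ is at most $D^{n+1}$, and it is at most $D^n$ if $f$ is a polynomial on $X$.

**Proof:** Take the ball $B$ of (4.6), with $\tilde d=\mathbf 1/2$ and with $\eta$ so small that $\hat f<0$ on $B$. For each $z\in B$ and all small $t$, the point $T_tz$ belongs to

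$$S_t=\{x\in X\mid g(x)\le t\mathbf 1,\ f(x)\le q^*,\ \|x\|^2\le t^{-4\gamma-2}\}\subset S\big(\theta(t)\big).$$

In the affine coordinates determined by $x^0$ and $a_1,\dots,a_n$, the set $S_t$ is described by the signs of finitely many polynomials of degree at most $D$. Their coefficients are Laurent polynomials in $t$.

After the substitution $x=T_tz$, each of these polynomials that is not identically zero takes the form $t^c\big(\hat P(z)+o(1)\big)$, where $\hat P$ is a nonzero polynomial. If the monomials $z^e$ and $z^{\tilde e}$ occur in the same $\hat P$, then

$$(e-\tilde e)'w\in\mathbb Z. \tag{5.1}$$

We claim that these differences $e-\tilde e$ span $\Re^n$. If not, let $y\neq0$ be orthogonal to all of them. Then the map $z\mapsto(\lambda^{y_1}z_1,\dots,\lambda^{y_n}z_n)$ multiplies each $\hat P$ by a positive constant, for every $\lambda>0$.

Choose $z\in B$ with all components nonzero and all $\hat P(z)\ne0$. For fixed $\lambda$ and small $t$, the defining polynomials have the same signs at $z$ and at its image. So the image belongs to $T_t^{-1}S_t$, and by Prop. 3.1(b) it has norm at most $C$. This cannot hold for all $\lambda>0$, which proves the claim.

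By (5.1), $Aw\in\mathbb Z^n$ for a nonsingular integer matrix $A$ whose rows are such differences. Thus $k=|\det A|$ is a common denominator of the $w_i$.

Let $\Delta$ be the simplex whose vertices are $0$ and the coordinate vectors. Each row of $A/D$ is a convex combination of differences of two vertices of $\Delta$. A matrix whose rows are such differences is totally unimodular. By multilinearity of the determinant, $k\le D^n$. This estimate is a case of Schinzel's inequality [Sch78].

If $f$ is a polynomial, then $f(T_tz)-q^*=t^{e'w}\big(\hat P(z)+o(1)\big)$ for some integer vector $e$ and some nonzero polynomial $\hat P$. Since $\hat f\neq0$ on $B$, we get $\alpha=e'w$. Hence $k\alpha\in\mathbb Z$.

In general, substitute $\big(T_tz,\ q^*+t^\alpha\zeta\big)$ into the nonzero polynomials that describe the epigraph of $f$, and let $\hat P(z,\zeta)$ be their leading parts. At each point of the graph of $f$, one of these polynomials vanishes. So at each point $(z,\hat f(z))$ with $z\in B$, one of the $\hat P$ vanishes.

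Since $\hat f\ne0$ on the open set $B$, the $\hat P$ cannot all be products of a power of $\zeta$ with a polynomial in $z$. So some $\hat P$ contains two different powers of $\zeta$. Equating the orders of the two terms shows that $j\alpha$ is an integer combination of the $w_i$, for some $j\in\{1,\dots,D\}$. Hence $jk\alpha\in\mathbb Z$. **Q.E.D.**

**Example 5.1**

Both bounds on the denominator of $\alpha$ are attained. Let $X=\Re^n_+$ and

$$g_1(x)=x_1^D,\qquad g_j(x)=x_j^D-x_{j-1},\quad j=2,\dots,n.$$

The largest value of $x_n$ subject to $g(x)\le td$ is asymptotic to $(td_1)^{1/D^n}$. So $\alpha=D^{-n}$ for $f(x)=-x_n$, and $\alpha=D^{-n-1}$ for $f(x)=-x_n^{1/D}$.

**Example 5.2**

Convexity alone does not suffice for our results. Let $X=[0,\infty)$, $g(x)=x$, and $f(x)=x\log x$, with $f(0)=0$. Then $q(\mu)=-e^{-\mu-1}$, $q^*=0$, and $\omega(u)=u\log(1/u)$ for small $u>0$. So no $\alpha$ satisfies (4.1).

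The conclusion of Prop. 3.2 fails as well. It would require

$$e^{-\mu-1}+\mu u\le(1+\delta)\,u\log(1/u),$$

which forces $\mu\to\infty$ and $\mu=O(\log(1/u))$ as $u\downarrow0$. No monomial formula behaves in this way along a sequence $u_k\downarrow0$.
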